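# A Critical Value for Order-Free Adaptive Tracking with Binary-Valued Output Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a stable minimum-phase linear system of unknown and unrestricted order can track a bounded deterministic reference through a noisy binary sensor. Zhang and Guo obtained a regret exponent arbitrarily close to $1/2$ for each fixed system. We determine when this exponent can hold uniformly. Let $\rho$ bound the $\ell^1$ norm of the tail of the impulse response, divided by the modulus of its leading coefficient. Suppose that the horizon $n$, two-sided bounds on that modulus, and a regular noise law, such as the Gaussian, are known. Then the minimax expected regret has order $\sqrt{n\log n}$ for $0<\rho<1$. It is $\sqrt n$ up to logarithmic factors for $\rho=1$, and at least of order $n\log\log n/\log n$ for every $\rho>1$. Thus the optimal exponent jumps from $1/2$ to $1$, and the critical case lies on the favorable side. A fixed $\ell^1$ bound on the inverse system restores the rate $\sqrt{n\log n}$ for every $\rho$. The lower bounds hold even without quantization. The square-root upper bounds use a randomized controller that is not computationally efficient.

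## I. Introduction

A binary sensor reports only whether a noisy signal exceeds a threshold. Identification from such data was developed in [2] and is now possible without persistent excitation [3]. Adaptive tracking was first studied for finite-impulse-response systems: with one unknown parameter [4], with periodic references [5], and with two coefficients of which the first dominates [6].

Zhang and Guo [1] treated general stable minimum-phase systems and arbitrary bounded references. Since lagged outputs are hidden, they estimate the impulse response within a growing $\ell^1$ ball, and switch between probing and certainty-equivalence control. Their Theorem 2 bounds the accumulated squared tracking error, or regret, by $O(n^\delta)$ almost surely, where $\delta$ can be made arbitrarily close to $1/2$.

That design never uses the order of the system. Its guarantee, however, concerns one fixed system and rests on the exponential decay of its impulse response. We ask whether the guarantee can also be order-free, depending only on the $\ell^1$ size of the impulse response.

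For prediction such guarantees are known. Regression over high-dimensional $\ell^1$ balls with bounded regressors has square-root minimax rates [7], [8]. Aggarwal [9] determined the minimax log-loss regret for binary outputs with infinite memory, under exogenous inputs and a given summable envelope. In these problems a fixed $\ell^1$ radius does not affect the exponent. Tracking is different, because the required input passes through the unknown inverse system and is not uniformly bounded. Dimension-free results in adaptive linear-quadratic control [10] assume that the state is observed. We know of no earlier minimax result for the tracking problem of [1].

We show that this problem has a critical value, in the spirit of the feedback capability theorem of Xie and Guo [11]. The exponent $1/2$ is attainable uniformly exactly when the tail of the impulse response is not allowed to outweigh its leading coefficient. It is then optimal. Otherwise no controller improves on the zero input by more than a logarithmic factor in the worst case.

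The proofs use several earlier ideas. Filters with a high-order zero at $z=1$ and a tail slightly heavier than the leading coefficient were constructed by Güntürk [12] for sigma–delta quantization. We need a minimum-phase version and construct it differently. Our controller adapts defensive forecasting [13] and Maurey's sampling argument [14]. The critical case combines the entropy method for random walks, as in [15], with dissociated sets [16]. The resulting approximation lemma is related to spectral sparsification of Cayley graphs [17], [18], but applies to one-sided filters and controls the error at every time instant.

Section II states the problem and Section III the results. Section IV contains the proofs, and Section V lists what remains open. Standard tools are collected in the Appendix.

*Notations.* A sequence $x=(x_0,x_1,\dots)$ is identified with $\sum_t x_tz^t$, so that filters act by multiplication. The norm $\|x\|_p$ is that of the coefficient sequence, and $\|Fx\|_p\le\|F\|_1\|x\|_p$. The number of nonzero coefficients of $E$ is $|E|_0$. Positive constants $c,C$ depend only on the parameters of the class, the noise and the threshold bound. The horizon $n$ is always large in terms of these quantities.

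## II. Problem formulation

Consider the system of [1], initially at rest:

$$
A(z)y_{t+1}=B(z)u_t,\qquad s_{t+1}=I(y_{t+1}+w_{t+1}>c_t),\qquad t\ge0. \tag{1}
$$

Here $z$ is the backward shift, $A$ and $B$ are real polynomials, and only $s_t$ is observed. Write

$$
G(z)=B(z)/A(z)=\sum_{j\ge0}g_jz^j,\qquad\text{so that}\qquad y_{t+1}=(Gu)_t .
$$

**Assumption 1.** $A$ and $B$ have no zeros in $|z|\le1$. Their degrees are arbitrary and unknown. Moreover $1/b\le|g_0|\le b$ for a known $b\ge1$. The sign of $g_0$ is unknown.

**Assumption 2.** The reference is deterministic, $|y_t^*|\le1$, and $y^*_{t+1}$ is revealed at time $t$. The thresholds $c_t$ are known, deterministic and bounded.

**Assumption 3.** The $w_t$ are independent, with known distribution functions $F_t$ and densities $f_t$. On each bounded set the $f_t$ are bounded away from zero, uniformly in $t$. For some $\kappa>0$, the relative entropy satisfies

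$$
\mathrm{KL}\big(f_t(\cdot-x)\,\|\,f_t\big)\le\kappa x^2\qquad\text{for all }t,x. \tag{2}
$$

*Remark 1.* Condition (2) is not assumed in [1]. Identically distributed Gaussian, logistic or Laplace noise satisfies Assumption 3. Also, [1] permits adapted references and thresholds, while ours are deterministic.

For $\rho>0$ and $M>1$, define

$$
\mathcal G(\rho)=\Big\{G\text{ satisfying Assumption 1}:\ \sum_{j\ge1}|g_j|\le\rho|g_0|\Big\},
$$

$$
\mathcal G(\rho,M)=\{G\in\mathcal G(\rho):\ \|g_0/G\|_1\le M\}.
$$

Every system of [1] belongs to $\mathcal G(\rho,M)$ for some $b,\rho,M$. Neither class imposes a common decay rate. The regret and the minimax regret are

$$
R_n=\sum_{t=1}^n(y_t-y_t^*)^2,\qquad \mathcal R_n(\mathcal G)=\inf\ \sup_{G\in\mathcal G,\ y^*}\mathbb E R_n .
$$

The infimum is over causal, possibly randomized controllers that know $n$ and $\mathcal G$. The zero input shows that $\mathcal R_n(\mathcal G)\le n$.

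## III. Main results

### A. Lower bounds

**Theorem 1.** Under Assumptions 1–3, the following hold for all large $n$.

(a) For every $\rho>0$ and $M>1$, $\ \mathcal R_n(\mathcal G(\rho,M))\ge c\sqrt{n\log n}$.

(b) For every $\rho>1$, $\ \mathcal R_n(\mathcal G(\rho))\ge c\,n\log\log n/\log n$.

Both bounds remain true if the controller observes $y_t+w_t$, knows the whole reference, and knows that $g_0=1$ and $\deg A,\deg B\le n$.

*Remark 2.* The systems used for (b) lie within $C/n$ of one another in $\ell^1$. Even a parameter estimate of that accuracy, supplied in advance, does not prevent nearly linear regret. These systems depend on $n$, so there is no conflict with the fixed-system statement of [1].

### B. Adaptive tracking control

In this subsection $\mathcal G$ is either $\mathcal G(1)$, with $\rho=1$, or $\mathcal G(\rho,M)$.

#### 1) Main ideas

On $\mathcal G(1)$, tracking can require inputs of order $n$, as it does for $G=1-(1-1/n)z$ and $y^*\equiv1$. Bounds that scale with the input are therefore useless. We show that every system has sparse approximations whose error scales with its *output*.

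Each sparse model bets on the next binary observation, and the input is chosen to balance the bets. This limits the number of large errors. It does not limit their size, since the sensor saturates. For that purpose we keep the set of systems that would have made few large errors so far. After a short probing phase, all these systems ask for roughly the same next input.

#### 2) Adaptive controller

Put $\bar g=b(1+\rho)$, so that $\|G\|_1\le\bar g$ on $\mathcal G$. Let $\beta\in(0,1]$ be a lower bound for the densities on $|x|\le\sup_t|c_t|+\bar g+1$. Set

$$
\eta=\beta/4,\qquad m=\lceil\sqrt n\rceil,\qquad L=\log^{11}n,\qquad Y=L^4 .
$$

We use three *levels* $\delta\in\{L^3,1,L^{-26}\}$, with budgets $N(\delta)=LY^2\delta^{-2}\max\{1,\delta^{-2}\}$. Thus

$$
N(L^3)=L^3,\qquad N(1)=L^9,\qquad N(L^{-26})=L^{113}.
$$

Let $\xi_0,\dots,\xi_{m-1}$ be independent uniform signs, independent of the noise. At time $t$ the controller sets an input $u_t$ and a target $r_t$, one of which is a free variable $v$:

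- for $t<m$, $u_t=\xi_t$ and $r_t=v$;
- for $t\ge m$, $r_t=y^*_{t+1}$ and $u_t=v$.

For a candidate $G$, put $e^G=Gu-r$. Then $e_t^G$ is affine in $v$, with slope $-1$ if $t<m$ and $g_0$ otherwise. Denote its root by $v_t^G$. The surviving candidates are

$$
\mathcal S_t=\Big\{G\in\mathcal G:\ |e_i^G|\le Y\text{ for all }i<t,\ \ \#\{i<t:|e^G_i|>\delta\}\le N(\delta)\text{ for each level }\delta\Big\}.
$$

Let $\mathcal V_t$ be the smallest closed interval containing $\{v_t^G:G\in\mathcal S_t\}$.

Let $\mathcal E$ be the set of polynomials of degree less than $n$ with coefficients in $n^{-4}\mathbb Z\cap[-n,n]$. A *test* is a pair $\tau=(E,\delta)$, where $E\in\mathcal E$ and $\delta$ is a level or zero. The initial weights $\pi_0(\tau)$ sum to one and are proportional to $n^{-7|E|_0}$. At most $(2n^6)^k$ models have $|E|_0=k$, so

$$
\log(1/\pi_0(\tau))\le7|E|_0\log n+\log8 . \tag{3}
$$

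**Algorithm 1.** For $t=0,\dots,n-1$:

1. Stop, and use zero inputs from now on, if $\mathcal S_t$ is empty, if its members have slopes of different signs, or if $\mathcal V_t$ is longer than $Y/b$.
2. For $v\in\mathcal V_t$ and $\tau=(E,\delta)$, let $\hat e_t(\tau)$ be the projection of $(Eu)_t-r_t$ onto $[\inf_{\mathcal S_t}e_t^G,\ \sup_{\mathcal S_t}e_t^G]$. Put
$$
\phi_t(\tau)=\operatorname{sgn}(\hat e_t(\tau))\min\{1,(|\hat e_t(\tau)|-\delta/3)^+\}.
$$
Choose the smallest $v\in\mathcal V_t$ for which $\sum_\tau\pi_t(\tau)\phi_t(\tau)=0$.
3. Apply $u_t$, observe $s_{t+1}$, and set
$$
\varepsilon_t=s_{t+1}-1+F_{t+1}(c_t-r_t),\qquad \pi_{t+1}(\tau)=\pi_t(\tau)\big(1+\eta\phi_t(\tau)\varepsilon_t\big).
$$

Step 2 is well defined. The sum is continuous in $v$. At one endpoint of $\mathcal V_t$ all surviving errors are nonnegative, and at the other all are nonpositive, so the sum has a zero. The weights stay positive and sum to one. Whenever Step 2 is executed,

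$$
|e_t^G|\le Y\quad\text{for all }G\in\mathcal S_t,\qquad |r_t|\le\bar g. \tag{4}
$$

**Theorem 2.** Under Assumptions 1–3, for all large $n$, Algorithm 1 satisfies

$$
\mathbb ER_n\le
\begin{cases}
C\sqrt n\,\log^{9/2}n,&\mathcal G=\mathcal G(1),\\
C\sqrt{n\log n},&\mathcal G=\mathcal G(\rho,M),
\end{cases}
$$

uniformly in $G\in\mathcal G$ and in the reference. For each such system and reference, the same bounds hold for $R_n$ with probability at least $1-2n^{-4}$.

### C. The critical value

For $\rho<1$, the Neumann series gives $\mathcal G(\rho)=\mathcal G(\rho,1/(1-\rho))$. Theorems 1 and 2 therefore yield the following.

**Theorem 3.** Under Assumptions 1–3, for fixed $\rho$ and all large $n$,

$$
\begin{aligned}
c\sqrt{n\log n}&\le\mathcal R_n(\mathcal G(\rho))\le C\sqrt{n\log n}, &&0<\rho<1,\\
c\sqrt{n\log n}&\le\mathcal R_n(\mathcal G(\rho))\le C\sqrt n\,\log^{9/2}n, &&\rho=1,\\
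c\,\frac{n\log\log n}{\log n}&\le\mathcal R_n(\mathcal G(\rho))\le n, &&\rho>1.
\end{aligned}
$$

Moreover, $\mathcal R_n(\mathcal G(\rho,M))$ has order $\sqrt{n\log n}$ for all $\rho>0$ and $M>1$.

*Remark 3.* Consider the horizon beyond which an expected average error $\epsilon$ can be guaranteed on $\mathcal G(\rho)$. For small $\epsilon$, it is $O(\epsilon^{-2}\log^9(1/\epsilon))$ when $\rho\le1$, and at least $\exp(c\,\epsilon^{-1}\log(1/\epsilon))$ when $\rho>1$.

## IV. Proof of main results

### A. Proof of Theorem 1

We first reduce the problem to a packing estimate. In this subsection $r=\sum_{t<n}y^*_{t+1}z^t$, and a prime denotes a derivative.

**Lemma 1.** Let $G_*$ be a real power series, and let $\Psi$ be a finite set of real polynomials bounded by $1/2$ on the unit circle. Suppose that $\deg(\psi r)<n$ and $\|(\psi-\tilde\psi)r\|_2^2\ge d$ for all distinct $\psi,\tilde\psi\in\Psi$. Then every controller, even one that observes $y_t+w_t$ and knows $r$, satisfies

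$$
\mathbb ER_n\ge\min\Big\{\frac d{18},\ \frac{\log|\Psi|-2\log2}{2\kappa}\Big\}
$$

on at least one of the systems $G_*(1+\psi)$.

*Proof.* For a given input, put $e_\psi=G_*(1+\psi)u-r$ modulo $z^n$. Then

$$
(1+\tilde\psi)e_\psi-(1+\psi)e_{\tilde\psi}=(\psi-\tilde\psi)r\pmod{z^n}.
$$

Hence $\sqrt d\le\frac32(\|e_\psi\|_2+\|e_{\tilde\psi}\|_2)$, and at most one $\psi$ has $\|e_\psi\|_2^2<d/9$.

Draw $\psi$ uniformly, and let $\bar R$ be the average expected regret. If $\bar R<d/18$, Markov's inequality shows that the input identifies $\psi$ with probability at least $1/2$.

Let $\mathbb P_\psi$ be the joint law of the controller's random seed and the observations. Let $\mathbb Q$ be this law when the observations are $y_t^*+w_t$. The chain rule and (2) give $\mathrm{KL}(\mathbb P_\psi\|\mathbb Q)\le\kappa\mathbb E_\psi R_n$. By Fano's inequality, $\frac12\log|\Psi|\le\kappa\bar R+\log2$. ∎

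The next lemma explains the critical value. An arbitrarily small excess over $\|1-z\|_1=2$ buys an exponentially deep stop band.

**Lemma 2.** For $0<a\le1/2$ and an integer $\nu\ge1$, define

$$
H_\alpha(z)=\frac{1-z}{1-(1-\alpha)z},\qquad \Gamma=(1-z)H_a\,H_{a/\nu}^{\nu}.
$$

There is an absolute constant $C_1$ such that $\|\Gamma\|_1\le2+C_1\sqrt a$, $\ \|\Gamma'\|_2\le C_1$, and

$$
|\Gamma(\mathrm e^{\mathrm i\omega})|\le C_13^{-\nu}\qquad\text{for }|\omega|\le a/(3\nu).
$$

*Proof.* On the unit circle, $|1-(1-\alpha)z|^2=\alpha^2+(1-\alpha)|1-z|^2$. For $\alpha\le1/2$ we therefore have

$$
|H_\alpha|\le\min\{\exp(\alpha),\ |1-z|/\alpha\}.
$$

This proves the last assertion. Direct calculation gives

$$
H_\alpha-1=-\frac{\alpha zH_\alpha}{1-z},\qquad H_\alpha'=-\frac{\alpha H_\alpha^2}{(1-z)^2}.
$$

Put $S=H_aH_{a/\nu}^\nu$. Every partial product of its factors is bounded by $\exp(2a)$. Telescoping gives $|S-1|\le C\min\{1,a/|1-z|\}$. Also,

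$$
|S|\le C\min\Big\{1,\frac{|1-z|}a\Big\},\qquad (1-z)S'=-\frac{a(H_a+H_{a/\nu})S}{1-z}.
$$

Thus $f=\Gamma-(1-z)=(1-z)(S-1)$ satisfies $|f'|\le C\min\{1,a/|1-z|\}$ on the circle, with $C$ absolute. Parseval's identity gives $\|f'\|_2\le C\sqrt a$. Since $f(0)=0$, the Cauchy–Schwarz inequality gives $\|f\|_1\le(\sum_{j\ge1} j^{-2})^{1/2}\|f'\|_2$. The first two assertions follow. ∎

*Proof of Theorem 1.* For an integer $K$ chosen below, let $D$ be the power of two with $n/16<KD\le n/8$. Let $P_1,P_2$ be the polynomials of Lemma 7(a), and take

$$
h=1+z+\dots+z^{K-1},\qquad r=h(z)\big[P_1(z^K)+z^{4KD}P_2(z^K)\big].
$$

The coefficients of $r$ lie in $\{0,\pm1\}$. If $\deg\psi\le3KD$, the two parts of $\psi r$ have disjoint supports and degree less than $n$. Hence

$$
\|\psi r\|_2^2=2D\|\psi h\|_2^2 . \tag{5}
$$

Below, $\sigma$ ranges over the code in $\{1,\dots,q\}^k$ supplied by Lemma 7(b).

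*Part (a).* Take $K=1$, $G_*=1$, $k=\lceil\sqrt{n/\log n}\,\rceil$, $q=\lfloor D/k\rfloor$ and $\epsilon=\min\{\rho,1/2,1-1/M\}$. Define

$$
\psi_\sigma=\frac\epsilon k\sum_{l=1}^kz^{(l-1)q+\sigma_l}.
$$

Since $\|\psi_\sigma\|_1=\epsilon$, each $1+\psi_\sigma$ belongs to $\mathcal G(\rho,M)$. By (5), Lemma 1 applies with $d=2D\epsilon^2/k$ and $\log|\Psi|\ge(k/4)\log q$. Both quantities are at least $c\sqrt{n\log n}$.

*Part (b).* Fix $a\in(0,1/2]$ with $C_1\sqrt a\le(\rho-1)/2$. Take $\nu=\lceil4\log n\rceil$ and $K=\lceil9\pi\nu/a\rceil$. We hide about $n/K$ parameters in the stop band of $\Gamma$.

*Step 1: a low-pass filter.* Let $\ell=\lceil\sqrt n\rceil$. Let $V$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2\ell}(\omega/2)$, extended periodically. Its normalizing integral is at least $2\pi/(2\ell+1)$. Its mass outside $|\omega|\le\pi/K$ is therefore at most $(2\ell+1)\exp(-\ell/K^2)\le n^{-4}$. The formula

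$$
W(\mathrm e^{\mathrm i\omega})=\mathrm e^{\mathrm i\ell\omega}\int_{-2\pi/K}^{2\pi/K}V(\omega-\theta)\,d\theta
$$

defines a real polynomial of degree at most $2\ell$. On the circle, $|W|\le1$. Moreover $|W|\ge1/2$ for $|\omega|\le\pi/K$, and $|W|\le n^{-4}$ for $3\pi/K\le|\omega|\le\pi$. Since $3\pi/K\le a/(3\nu)$, Lemma 2 gives

$$
|\Gamma W|\le Cn^{-4}\quad\text{on the unit circle}. \tag{6}
$$

*Step 2: the packing.* Let $\Phi(\omega)=|D^{-1}\sum_{j=0}^{D-1}\mathrm e^{\mathrm ij\omega}|^2$ and $\omega_l=2\pi l/D$. The $D$ translates $\Phi(\cdot-\omega_l)$ sum to one. Each equals one at its own node and zero at the others. Take $k=D/2-1$ and $q=\lceil K^{1/4}\rceil$, and define

$$
\Theta_\sigma(\mathrm e^{\mathrm i\omega})=\mathrm e^{\mathrm iD\omega}\sum_{l=1}^k\frac{\sigma_l}{2q}\big[\Phi(\omega-\omega_l)+\Phi(\omega+\omega_l)\big],\qquad \psi_\sigma(z)=W(z)\Theta_\sigma(z^K).
$$

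Each $\Theta_\sigma$ is a real polynomial of degree less than $2D$, vanishes at zero, and is bounded by $1/2$ on the circle. In particular $\deg\psi_\sigma\le3KD$. For distinct codewords, Parseval's identity at the $2D$-th roots of unity gives

$$
\|\Theta_\sigma-\Theta_{\tilde\sigma}\|_2^2\ge\frac{k}{8Dq^2}\ge\frac1{32q^2}.
$$

For $|\omega|\le\pi/K$ we have $|h|\ge2K/\pi$, so $|Wh|\ge K/\pi$. Integrating over this arc in (5) yields

$$
\|(\psi_\sigma-\psi_{\tilde\sigma})r\|_2^2\ge\frac{2DK}{\pi^2}\|\Theta_\sigma-\Theta_{\tilde\sigma}\|_2^2\ge\frac{cn}{\sqrt K}. \tag{7}
$$

*Step 3: membership in the class.* Let $f=\Gamma\psi_\sigma$. By (6), $\|f\|_2\le Cn^{-4}$. By Lemma 2 and $\|\psi_\sigma'\|_2\le n$, we have $\|f'\|_2\le Cn$. Splitting the coefficients at index $n^5$ and applying Cauchy–Schwarz gives

$$
\|f\|_1\le n^{5/2}\|f\|_2+n^{-5/2}\|f'\|_2\le C/n .
$$

Choose $\lambda<1$ so close to one that $G_*(z)=\Gamma(\lambda z)$ satisfies $\|G_*-\Gamma\|_1\le n^{-2}$. Since $\|\psi_\sigma\|_1\le\sqrt n$, we obtain $\|G_*\psi_\sigma\|_1\le C/n$ and

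$$
\|G_*(1+\psi_\sigma)\|_1\le2+(\rho-1)/2+C/n\le1+\rho .
$$

The function $G_*(1+\psi_\sigma)$ is rational of degree at most $n$ and equals one at zero. It has no zeros or poles in $|z|\le1$, because $G_*$ has none and $|\psi_\sigma|\le1/2$ there. It therefore belongs to $\mathcal G(\rho)$.

Finally, $\log|\Psi|\ge(k/4)\log q\ge c(n/K)\log K$, and $K$ has order $\log n$. Lemma 1 and (7) prove (b). ∎

### B. Proof of Theorem 2

From now on, series are reduced modulo $z^n$ before norms are taken. For $G\in\mathcal G(1)$, write $G=g_0(1-P)$ with $P(0)=0$ and $\|P\|_1\le1$. Then $g_0G^{-1}=\sum_{k<n}P^k$. Hence, in both classes,

$$
\|G^{-1}\|_1\le Cn. \tag{8}
$$

We need four lemmas. The first is the main step in the critical case.

**Lemma 3.** For each $G\in\mathcal G$ there are a set $J$ of at most $C\log n$ lags and a finite decomposition $G=G^0+\sum_iT_i$ modulo $z^n$ with the following properties. The polynomial $G^0$ is supported on $J$, each $T_i$ is supported on $J$ and at most one further lag, and

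$$
\sum_i\|T_iG^{-1}\|_1\le\Lambda,\qquad
\Lambda=\begin{cases}C\log^4n,&\mathcal G=\mathcal G(1),\\(1+\rho)M,&\mathcal G=\mathcal G(\rho,M).\end{cases}
$$

*Proof.* For $\mathcal G(\rho,M)$, take $G^0=0$ and $T_j=g_jz^j$.

For $\mathcal G(1)$, write $P=\sum_{1\le j<n}p_jz^j$. Let $\gamma$ be a random signed monomial. It equals $1$ with probability $1/2$, equals $\operatorname{sgn}(p_j)z^j$ with probability $|p_j|/2$, and equals $z^n$ otherwise. With $Q=\mathbb E\gamma$, we have $G=2g_0(1-Q)$ modulo $z^n$. Products of signed monomials are formed without truncation.

*Step 1: first differences.* For each possible value $\alpha$ of $\gamma$, put

$$
\chi(\alpha)=\Big(\sum_{k\ge0}\|(1-\alpha)Q^k\|_1^2\Big)^{1/2}.
$$

Let $Z=\gamma_1\cdots\gamma_{k+1}$ be a product of independent copies of $\gamma$, with $k\le4n$. It takes at most $2((k+1)n+1)$ values, so its entropy is at most $C\log n$. By independence, the mutual informations $\mathsf I(\gamma_i;Z)$ sum to at most this entropy. By symmetry, each is at most $C\log n/(k+1)$.

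We have $\mathbb E[Z\mid\gamma_1]-\mathbb EZ=(\gamma_1-Q)Q^k$. Its $\ell^1$ norm is at most the $\ell^1$ distance between the conditional and unconditional laws of $Z$. Pinsker's inequality thus gives

$$
\mathbb E\|(\gamma-Q)Q^k\|_1^2\le\frac{C\log n}{k+1}.
$$

Since $\gamma=1$ with probability $1/2$, a bound of the same form holds for $\|(1-Q)Q^k\|_1^2$, and hence for $\mathbb E\|(1-\gamma)Q^k\|_1^2$.

For $k>4n$, we have $\|Q^k\|_1\le\mathbb P(\mathrm{Bin}(k,1/2)<n)\le\exp(-k/8)$. Summing over $k$ gives

$$
\mathbb E\chi(\gamma)^2\le C\log^2n . \tag{9}
$$

*Step 2: second differences.* Since $(1-Q)^{-1}=(1+Q)\sum_kQ^{2k}$, the Cauchy–Schwarz inequality gives

$$
\|(1-\alpha)(1-\tilde\alpha)(1-Q)^{-1}\|_1\le2\chi(\alpha)\chi(\tilde\alpha). \tag{10}
$$

*Step 3: a small generating set.* List the possible values of $\gamma$ in nondecreasing order of $\chi$. Keep a value if, after it is added, all subsets of the kept values still have distinct products. If $d$ values are kept, then $2^d\le2(nd+1)$, so $d\le C\log n$. Let $J$ consist of zero and their degrees.

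For every value $\alpha$ there are sets $\mathcal A,\mathcal B$ of kept values, each value having $\chi\le\chi(\alpha)$, such that

$$
\alpha\prod_{\zeta\in\mathcal A}\zeta=\prod_{\zeta\in\mathcal B}\zeta . \tag{11}
$$

If $\alpha$ is kept, take $\mathcal A=\emptyset$ and $\mathcal B=\{\alpha\}$. If it is rejected, two subset products coincide, and exactly one of the two subsets contains $\alpha$.

Apply the identity

$$
1-\zeta_1\cdots\zeta_l=\sum_i(1-\zeta_i)-\sum_{j<i}(1-\zeta_i)(1-\zeta_j)\,\zeta_1\cdots\zeta_{j-1}
$$

to both sides of (11). It shows that

$$
U_\alpha=(1-\alpha)+\sum_{\zeta\in\mathcal A}(1-\zeta)-\sum_{\zeta\in\mathcal B}(1-\zeta)
$$

is a sum of at most $d^2$ signed and shifted second differences. By (10),

$$
\|U_\alpha(1-Q)^{-1}\|_1\le2d^2\chi(\alpha)^2 .
$$

Set $T_\alpha=2g_0\,\mathbb P(\gamma=\alpha)\,U_\alpha$. By (9), $\sum_\alpha\|T_\alpha G^{-1}\|_1\le C\log^4n$. The remainder $G^0=2g_0\,\mathbb E[(1-\gamma)-U_\gamma]$ is supported on $J$. ∎

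**Lemma 4.** Let $G\in\mathcal G$, let $u$ be any input, and put $x=Gu$. Take signal norms over any initial segment $[0,t]$ with $t<n$. For each integer $k\in[\log n,n]$, there is $E\in\mathcal E$ with $|E|_0\le Ck$ and

$$
\|Eu-x\|_\infty\le C\Lambda\sqrt{\frac{\log n}k}\,\|x\|_\infty,\qquad \|Eu-x\|_2\le\frac{C\Lambda}{\sqrt k}\|x\|_2 .
$$

*Proof.* Choose an index $i$ with probability $q_i$ proportional to $\|T_iG^{-1}\|_1$, and put $T=T_i/q_i$. If all $T_i$ vanish, put $T=0$. Then $\mathbb ET=G-G^0$ and $\|TG^{-1}\|_1\le\Lambda$, so $\|Tu\|_p\le\Lambda\|x\|_p$.

Let $\hat G$ be $G^0$ plus the average of $k$ independent copies of $T$. Hoeffding's inequality and a union bound give

$$
\|\hat Gu-x\|_\infty\le\Lambda\|x\|_\infty\sqrt{2\log(8n)/k}
$$

with probability at least $3/4$. Markov's inequality gives $\|\hat Gu-x\|_2^2\le2\Lambda^2\|x\|_2^2/k$ with probability at least $1/2$. Fix a realization satisfying both.

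It has at most $k+|J|$ nonzero coefficients, and $\|\hat G\|_1\le(1+2\Lambda)\bar g\le n$. Round its coefficients to obtain $E\in\mathcal E$. By (8), rounding changes the output by at most $n^{-3}\|u\|_p\le Cn^{-2}\|x\|_p$. ∎

**Lemma 5.** Let $G\in\mathcal G$, $t<n$ and $a\ge0$. Suppose that $|(GX)_i|\le\epsilon$ for all $i\le t$, and that $|X_i|>a$ for at most $N$ indices $i<t$. Then $|X_t|\le a+C(N+1)\epsilon$.

*Proof.* On $\mathcal G(\rho,M)$, we have $|X_t|\le bM\epsilon$. On $\mathcal G(1)$, we have $|X_i|\le b\epsilon+\max_{j<i}|X_j|$, where an empty maximum is zero. Thus $\max\{a,|X_0|,\dots,|X_i|\}$ grows by at most $b\epsilon$ per step, and only when $|X_i|>a$. ∎

**Lemma 6.** Fix the reference. There is an event $\Omega_1$, of probability at least $1-n^{-4}$, on which Algorithm 1 can stop only because $\mathcal S_t$ is empty.

*Proof.* For $t<m$, all slopes are $-1$ and $\mathcal V_t\subset[-\bar g,\bar g]$. It remains to treat $t\ge m$.

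*Step 1: correlation with the probe.* Put $\lambda=1-n^{-1/4}$ and $\theta_k=(1-\lambda)\lambda^{m-1-k}$ for $0\le k<m$. Then $\sum_k\theta_k\le1$ and $\theta_k\le n^{-1/4}$. Extend sequences by zero to negative indices, and define

$$
\mathcal C_l(X)=\sum_{k=0}^{m-1}\theta_k\xi_kX_{k+l},\qquad l\le n-m .
$$

For $G\in\mathcal G$, let $x^\circ_i=(G\xi)_i$ for $i<m$, and $x_i^\circ=y^*_{i+1}$ for $i\ge m$. Then

$$
\mathcal C_l(x^\circ)=\sum_{j\ge0}g_j\sum_{k:\ j\le k+l<m}\theta_k\xi_k\xi_{k+l-j}+\sum_{k:\ k+l\ge m}\theta_k\xi_ky^*_{k+l+1}.
$$

The inner sum with $j=l$ equals $(\lambda^l-\lambda^m)^+$, and $\lambda^m\le\exp(-n^{1/4})$.

Every other sum over $k$ is a sum of martingale differences bounded by $\theta_k$, when its terms are ordered by their largest $\xi$-index. By Azuma's inequality, its modulus exceeds $n^{-1/10}$ with probability at most $2\exp(-n^{1/20}/2)$. There are at most $n(m+1)$ nonempty sums, and none involves $G$. Let $\Omega_1$ be the event that none exceeds this bound. On $\Omega_1$,

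$$
|\mathcal C_l(x^\circ)-g_l\lambda^l|\le Cn^{-1/10}\qquad\text{for all }G\in\mathcal G,\ l\le n-m. \tag{12}
$$

*Step 2: survivors have close coefficients.* Let $G,\tilde G\in\mathcal S_t$, and tentatively set $u_t=v_t^G$, so that $e^G_t=0$. Put

$$
\Delta=G-\tilde G,\qquad x=Gu,\qquad X=\Delta u=e^G-e^{\tilde G}.
$$

Since filters commute,

$$
GX=\Delta x. \tag{13}
$$

Let $e^+$ be $e^G$ with its first $m$ entries replaced by zero. Then $x=x^\circ+e^+$, so $\Delta x^\circ=GX-\Delta e^+$.

On $[0,t)$, each of $e^G$, $e^{\tilde G}$ and $e^+$ is the sum of a sequence bounded by $L^{-26}$ and a sequence of $\ell^1$ norm at most $YN(L^{-26})=L^{117}$. Hence, for $0\le l\le t-m$,

$$
|\mathcal C_l(\Delta x^\circ)|\le CL^{-26}+Cn^{-1/4}L^{117}\le CL^{-26}.
$$

Write $G_\lambda(z)=G(\lambda z)$, which also belongs to $\mathcal G$. By (12),

$$
\mathcal C_l(\Delta x^\circ)=\sum_j\Delta_j\,\mathcal C_{l-j}(x^\circ)=(G_\lambda\Delta)_l+O(n^{-1/10}).
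$$

Thus $|(G_\lambda\Delta)_l|\le CL^{-26}$ for $l\le t-m$. Since $\|\Delta\|_1\le2\bar g$, at most $CL^{13}$ coefficients of $\Delta$ exceed $L^{-13}$ in modulus. Lemma 5, applied to $G_\lambda$, gives

$$
|\Delta_l|\le CL^{-13},\qquad 0\le l\le t-m. \tag{14}
$$

Taking $l=0$ shows that $g_0$ and $\tilde g_0$ have the same sign.

*Step 3: survivors request close inputs.* On $[0,t]$ we have $|x_i|\le\bar g+2$, except at no more than $N(1)=L^9$ indices. These indices are all at least $m$, and at each of them $|x_i|\le2L^4$. Up to time $t$, the convolution $\Delta x$ multiplies them only by coefficients covered by (14). Therefore

$$
|(\Delta x)_i|\le C+CL^{-13}L^9L^4\le C,\qquad i\le t .
$$

Also, $|X_i|>2L^3$ for at most $2N(L^3)=2L^3$ indices $i<t$. By (13) and Lemma 5, $|X_t|\le CL^3$. Since $|X_t|=|\tilde g_0|\,|v_t^G-v_t^{\tilde G}|$, the length of $\mathcal V_t$ is at most $CL^3\le Y/b$. ∎

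*Proof of Theorem 2.* Let $G$ now be the true system, and put $x=Gu$ and $e=e^G$. Let $\mathcal F_t=\sigma(\xi,w_1,\dots,w_t)$. Set $\phi_t=0$ after a stop. Before a stop,

$$
\mu_t:=\mathbb E[\varepsilon_t\mid\mathcal F_t]=F_{t+1}(c_t-r_t)-F_{t+1}(c_t-r_t-e_t).
$$

Write $\bar e_t=\operatorname{sgn}(e_t)\min\{1,|e_t|\}$. Then $\mu_t$ has the sign of $e_t$, and

$$
\beta|\bar e_t|\le|\mu_t|\le C|\bar e_t|. \tag{15}
$$

The lower bound follows from the choice of $\beta$. The upper bound follows from (2) and Pinsker's inequality.

*Step 1: an inequality for all tests.* Since $\pi_t(\tau)\le1$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$
\sum_{i<t}\big(\eta\phi_i\varepsilon_i-\eta^2\phi_i^2\big)\le\log(1/\pi_0(\tau)),
$$

where $\phi_i=\phi_i(\tau)$. By Hoeffding's lemma,

$$
\sum_\tau\pi_0(\tau)\exp\sum_{i<t}\big(\eta\phi_i(\mu_i-\varepsilon_i)-\eta^2\phi_i^2\big)
$$

is a nonnegative supermartingale starting at one. It stays below $n^4$ on an event $\Omega_2$ of probability at least $1-n^{-4}$. Combining these two bounds with (3), we obtain on $\Omega_2$

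$$
\sum_{i<t}\Big(\phi_i\mu_i-\frac\beta2\phi_i^2\Big)\le C(|E|_0+1)\log n \tag{16}
$$

for all $t$ and all tests simultaneously. We may therefore choose $E$ after seeing the trajectory.

*Step 2: the true system survives.* Work on $\Omega_1\cap\Omega_2$. Clearly $G\in\mathcal S_0$. Suppose that $G\in\mathcal S_i$ for all $i\le t<n$. By Lemma 6 there is no stop up to time $t$. By (4), $|e_i|\le Y$ and $|x_i|\le2Y$ for $i\le t$.

Fix a level $\delta$. Apply Lemma 4 with $k=\lceil C\Lambda^2Y^2\delta^{-2}\log n\rceil$, which lies in $[\log n,n]$. It gives $E$ with $|(Eu)_i-x_i|\le\delta/3$ for $i\le t$. The projection in Algorithm 1 is onto an interval containing $e_i$, so the test $(E,\delta)$ has $|\hat e_i-e_i|\le\delta/3$.

Consequently, whenever $\phi_i\ne0$, it has the sign of $e_i$ and $|\phi_i|\le|\bar e_i|$. By (15), $\phi_i\mu_i\ge\beta\phi_i^2$. Then (16) gives $\sum_{i\le t}\phi_i^2\le Ck\log n$.

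If $|e_i|>\delta$, then $|\phi_i|\ge\min\{1,\delta/3\}$. Hence

$$
\#\{i\le t:|e_i|>\delta\}\le C\Lambda^2(\log n)^2\,Y^2\delta^{-2}\max\{1,\delta^{-2}\}\le N(\delta),
$$

because $\Lambda^2\log^2n=O(\log^{10}n)=o(L)$. Thus $G\in\mathcal S_{t+1}$. By induction, the algorithm never stops and $G\in\mathcal S_n$.

*Step 3: the regret.* Since $G\in\mathcal S_n$,

$$
\sum_{i<n}e_i^2\le\sum_{i<n}\bar e_i^2+N(1)Y^2=\sum_{i<n}\bar e_i^2+L^{17}. \tag{17}
$$

In particular $\|x\|_2^2\le Cn$. Apply Lemma 4 with $k=\lceil\Lambda\sqrt{n/\log n}\,\rceil$, and use the test $(E,0)$. The differences $d_i=\hat e_i-e_i$ satisfy $\sum_id_i^2\le C\Lambda^2n/k$ and $|\phi_i-\bar e_i|\le|d_i|$. By (15),

$$
\phi_i\mu_i-\frac\beta2\phi_i^2\ge\frac\beta2\bar e_i^2-C|\bar e_i||d_i|-Cd_i^2\ge\frac\beta4\bar e_i^2-Cd_i^2 .
$$

Substitution in (16) gives

$$
\sum_{i<n}\bar e_i^2\le Ck\log n+C\Lambda^2n/k\le C\Lambda\sqrt{n\log n}.
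$$

For $i\ge m$, $e_i$ is the tracking error. The first $m$ steps cost at most $m(\bar g+1)^2$. Together with (17), this proves $R_n\le C\Lambda\sqrt{n\log n}$ on $\Omega_1\cap\Omega_2$.

*Step 4: the exceptional event.* On any trajectory, let $t$ be the last time at which Step 2 of the algorithm is executed, and take $\tilde G\in\mathcal S_t$. By (4), $|(\tilde Gu)_i|\le2Y$ for $i\le t$. By (8), $|u_i|\le CnY$ for these $i$, and all later inputs vanish. Thus $R_n\le Cn^3Y^2$ always. The complement of $\Omega_1\cap\Omega_2$ has probability at most $2n^{-4}$, so it contributes $o(1)$ to $\mathbb ER_n$. ∎

## V. Concluding remarks

Under Assumptions 1–3 and with a known horizon, we have determined the minimax regret on $\mathcal G(\rho)$ up to logarithmic factors for every $\rho$. The exponent $1/2$ approached in [1] is the best possible uniform exponent. It is attained exactly when $\rho\le1$, or for every $\rho$ if the inverse is bounded in $\ell^1$. Because the lower bounds allow unquantized measurements, the binary sensor costs at most a logarithmic factor in every regime, and only a constant factor on $\mathcal G(\rho,M)$.

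Two logarithmic gaps remain. We do not know the correct power of $\log n$ at $\rho=1$, nor whether the minimax regret is $o(n)$ for $\rho>1$. Algorithm 1 serves to show that the lower bounds are sharp: it uses exponentially many tests, and our analysis requires very large $n$. An efficient controller, an unknown horizon and adapted references are left open.

## Appendix

**Lemma 7.**

(a) (Rudin–Shapiro polynomials [19].) If $D$ is a power of two, there are polynomials $P_1,P_2$ of degree $D-1$, with coefficients $\pm1$, such that $|P_1|^2+|P_2|^2=2D$ on the unit circle.

(b) (Gilbert–Varshamov bound.) For $q\ge16$ there are at least $q^{k/4}$ words in $\{1,\dots,q\}^k$, any two of which differ in at least $k/2$ positions. This follows by greedy selection, since each chosen word excludes at most $2^kq^{k/2}\le q^{3k/4}$ words.

**Lemma 8** (standard inequalities; see [20], [21]).

(a) (Pinsker.) Probability laws satisfy $\|\mathbb P-\mathbb Q\|_1^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q)$.

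(b) (Fano.) Let $\psi$ be uniform on $\Psi$, and let the data have law $\mathbb P_\psi$. For any law $\mathbb Q$, the success probability $p$ of any estimator of $\psi$ satisfies
$$
p\log|\Psi|\le|\Psi|^{-1}\sum_\psi\mathrm{KL}(\mathbb P_\psi\|\mathbb Q)+\log2 .
$$

(c) (Hoeffding, Azuma.) A centered variable $X$ with values in an interval of length $l$ satisfies $\mathbb E\exp X\le\exp(l^2/8)$. Martingale differences with $|X_k|\le a_k$ satisfy
$$
\mathbb P\Big(\Big|\sum_kX_k\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ka_k^2}\Big).
$$

(d) (Ville.) A nonnegative supermartingale starting at one ever reaches the level $x>0$ with probability at most $1/x$.
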